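# The exponential price of sparse attacks in ARX system identification

Claude

*Autonomous unpublished manuscript*

**Summary**

Sparsity-inducing estimators are resilient to outliers when the regression matrix is rich enough. In an ARX model the outliers enter that matrix through the past outputs, so its richness is partly under the control of whoever produces them. We determine how much resilience a choice of input can secure. Suppose that a fraction $\varepsilon$ of the equation errors is arbitrary in time and amplitude. With a white input, exact recovery is possible for every $\varepsilon<1/2$. However, for a model with $n$ parameters and at least a fixed proportion of output lags, every input and every estimator amplify the dense noise by a factor exponential in $\varepsilon n$. For small $\varepsilon$ and mostly autoregressive models, the optimal factor is $\exp((\pi/2+o(1))\varepsilon n)$. Feedback and secret excitation do not remove the exponential loss. Polynomial amplification is achievable if and only if $\varepsilon=O(\log n/n)$, and in that whole range it is achieved by solving polynomially many linear programs.

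**KEYWORDS:** system identification, robust regression, experiment design, sparse attacks, persistence of excitation, Remez inequality

## 1 | INTRODUCTION

Intermittent faults, attacks and unmodelled switches can all be represented by a sparse equation error in a regression model. We consider the single-input single-output ARX system

$$y_t=x_t^\top\theta^\circ+v_t,\qquad x_t=[y_{t-1}\ \cdots\ y_{t-n_a}\ \ u_{t-1}\ \cdots\ u_{t-n_b}]^\top,\qquad t=1,\dots,N. \tag{1}$$

The disturbance $v$ is the sum of a small dense noise and a sparse sequence of unrestricted amplitude, which we call the attack. An estimator is resilient if its error is at most a constant, its gain, times the distance from $v$ to the set of sparse sequences.

Bako [1], building on [2,3], proves resilience of the Least Absolute Deviation (LAD) estimator under a condition on the concentration ratio of $X=[x_1\ \cdots\ x_N]$. The gain also depends on $X$. He concludes by proposing that the input be selected to make $X$ sufficiently generic. For the system (1), however, $X$ is a function of $v$ as well as of $u$. A guarantee that can be given before the experiment must therefore hold for every matrix that an attack can produce.

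This difficulty does not arise for static Gaussian regressors, where LAD corrects a fraction of about $0.239$ in every dimension [4,5]. Nor does it arise for finite impulse response models [6]. For systems with a fully measured state, exact recovery has been proved for periodic attack times, and for random attack times with distributional restrictions on the attack [7,8,9]. Other corruption models for linear systems are studied in [10,11]. To our knowledge, the best achievable resilience of (1) against arbitrary attack times and amplitudes has not been determined. Tsiamis and Pappas [12] showed that some weakly excited linear systems are exponentially hard to learn. We will see that a sparse attack makes even a pure delay exponentially hard.

**Outline and contributions of this paper.** Section 2 defines the optimal gain over all inputs and estimators and states the main result, Theorem 1. Section 3 proves the lower bound, using attacks that remove a frequency band from the output. One of them reads only past outputs, so it also defeats randomized and closed-loop experiments. Section 4 proves the upper bound for a white input, uniformly over all systems and attacks, and gives an algorithm. Section 5 concludes.

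**Notation.** We write $n=n_a+n_b$ and assume $n_a\ge2$ and $n_b\ge1$. The system starts at rest: $y_t=0$ for $t\le0$ and $u_t=0$ for $t<0$. The data are the vectors $u=(u_0,\dots,u_{N-1})$ and $y=(y_1,\dots,y_N)$ of $\mathbb R^N$. The number of nonzero entries of a vector $f$ is $\|f\|_0$.

*Polynomials.* For a polynomial $P$, $\|P\|_2$ is the Euclidean norm of its coefficients and $\|P\|_\infty$ is its maximum modulus on the unit circle. A polynomial acts on $\mathbb R^N$ as a causal filter at rest, with $z$ the unit delay. These actions commute, and $\|Py\|_2\le\|P\|_\infty\|y\|_2$.

*Models.* With $\theta=(a_1,\dots,a_{n_a},b_1,\dots,b_{n_b})$ we associate $A(z)=1-\sum_i a_iz^i$ and $B(z)=\sum_i b_iz^{i-1}$. Likewise $A',B'$ are associated with $\theta'$. The vector of prediction errors is

$$\phi(\theta)=y-X^\top\theta=Ay-Bu .$$

## 2 | RESILIENCE OF AN IDENTIFICATION EXPERIMENT

### 2.1 | The optimal gain

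We restrict attention to systems that are well conditioned in the absence of attacks. For $K\ge2$, let $\Theta_K$ be the set of $\theta\in\mathbb R^n$ such that

$$K^{-1}\le|A(z)|\le K,\qquad |B(z)|\le K\qquad\text{for }|z|\le1, \tag{2}$$

$$\|A'B-AB'\|_2\ge K^{-1}\|\theta'-\theta\|_2\qquad\text{for all }\theta'\in\mathbb R^n. \tag{3}$$

Condition (3) is a lower bound on the smallest singular value of the Sylvester matrix of $(A,B)$, so it quantifies minimality. By (2), $\Theta_K$ lies in the box $\mathcal B=[-K,K]^n$.

**Example 1.** Let $\theta^0$ be the pure delay, with $A=1$ and $B=z^{n_b-1}$. Then $\|A'B-AB'\|_2=\|\theta'-\theta^0\|_2$. Given a real polynomial $P$ of degree less than $n_a$ with $P(1)=\|P\|_\infty=1$, let $\theta^1$ have $A=1-zP/2$ and the same $B$. This changes the Sylvester matrix by at most $1/2$ in operator norm, so $\theta^0$ and $\theta^1$ both belong to $\Theta_2$. Their static gains $B(1)/A(1)$ are $1$ and $2$.

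The size of the dense part of a disturbance is measured by

$$d_\varepsilon(v)=N^{-1/2}\min\{\|v-f\|_2:\ \|f\|_0\le\varepsilon N\}.$$

**Definition 1 (Gain).** An input with $\|u\|_2^2\le N$ and an estimator $\hat\theta(u,y)$ have *gain* $\gamma$ against a fraction $\varepsilon$ of outliers if

$$\|\hat\theta-\theta^\circ\|_2\le\gamma\,d_\varepsilon(v)\qquad\text{for all }\theta^\circ\in\Theta_K\text{ and all }v\in\mathbb R^N. \tag{4}$$

Let $\Gamma_N(\varepsilon)$ be the infimum of $\gamma$ over all inputs and estimators, and let $\Gamma(\varepsilon)=\liminf_{N\to\infty}\Gamma_N(\varepsilon)$.

This is the resilience property of [1, Definition 1], with a constant that may not depend on the attack. A finite gain implies exact recovery when $v$ is sparse. No finite gain exists if $2\lfloor\varepsilon N\rfloor\ge N$, because the output can then follow one model on the first half of the record and another on the second half.

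### 2.2 | Main result

For $0\le\beta<1$ define

$$E(\beta)=\log\tan\frac{\pi(1+\beta)}4=\int_0^{\pi\beta/2}\frac{ds}{\cos s}.$$

This function is increasing and satisfies $\cosh E(\beta)=1/\cos(\pi\beta/2)$. Moreover $E(\beta)\ge\pi\beta/2$, and $E(\beta)=\pi\beta/2+O(\beta^3)$ near zero.

**Theorem 1.** *Let $0<\varepsilon<1/2$, and let $0<\delta\le1$ satisfy $(1+\delta)\varepsilon<1-\varepsilon$. Then*

$$\frac18\sqrt{\frac{\varepsilon}{n_a}}\,\exp\Big[(n_a-1)E\Big(\frac{\varepsilon}{1+\varepsilon}\Big)\Big]\ \le\ \Gamma(\varepsilon)\ \le\ 4nK^4\varepsilon^{-40/\delta}\exp\Big[nE\Big(\frac{(1+\delta)\varepsilon}{1-\varepsilon}\Big)\Big]. \tag{5}$$

*In particular, if $K$ is fixed, $n_b=o(n_a)$, $\varepsilon\to0$ and $\varepsilon n/\log n\to\infty$, then*

$$\log\Gamma(\varepsilon)=\Big(\frac\pi2+o(1)\Big)\varepsilon n. \tag{6}$$

The two sides of (5) are proved in Sections 3 and 4. To deduce (6), take $\delta=\sqrt{\log n/(\varepsilon n)}$. Since $\log(1/\varepsilon)\le\log n$ eventually, the logarithms of both prefactors are $o(\varepsilon n)$.

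## 3 | ATTACKS THAT SUPPRESS THE EXCITATION

### 3.1 | Two attacks

By the sampling theorem, one impulse every $k$ steps can reproduce any signal on a fraction $1/k$ of the frequency axis. An attack can therefore cancel the excitation on that band. A filter with $n_a$ coefficients can be concentrated on the band up to an exponentially small error, and its coefficients then form an almost unexcited parameter direction.

**Theorem 2.** *Consider (1), where $A$ has no zero in the closed unit disc. Write $v=f+w$ and $g=Bu+w$, and let $k\ge2$ be an integer. In each statement below, $P$ is a real polynomial of degree $n_a-1$, depending only on $n_a$ and $k$, with $P(1)=\|P\|_\infty=1$.*

*(a) (Causal attack.) There exist $P$ and a linear rule that computes $f_t$ from $y_1,\dots,y_{t-1}$, with $f_t=0$ unless $k$ divides $t$, such that for all $N$, $u$ and $w$,*

$$\|Py\|_2\le4\sqrt k\,\|1/A\|_\infty\,e^{-(n_a-1)/(8k)}\,\|g\|_2. \tag{7}$$

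*(b) (Attack with preview.) There exist $P$ and an integer $L=L(n_a,k)$ with the following property. For all $N$, $u$ and $w$ there is an $f$ with $\|f\|_0\le N/k+L$ and $\|f\|_2\le2\sqrt k\|g\|_2$ such that*

$$\|Py\|_2\le5\sqrt k\,\|1/A\|_\infty\,e^{-(n_a-1)E(1/k)}\,\|g\|_2. \tag{8}$$

*Proof.* Put $D=n_a-1$. For $0<\beta<1$, take the Dolph–Chebyshev filter [13]

$$P(e^{i\omega})=\frac{e^{iD\omega/2}}{M}\,T_D\Big(\frac{\cos(\omega/2)}{\cos(\pi\beta/2)}\Big),\qquad M=\cosh(DE(\beta))\ge\tfrac12e^{DE(\beta)},$$

where $T_D$ is the Chebyshev polynomial. Since $T_D$ has the parity of $D$, this defines a real polynomial of degree $D$. It satisfies $P(1)=\|P\|_\infty=1$, and $|P(e^{i\omega})|\le1/M$ for $\pi\beta\le|\omega|\le\pi$.

For $j=1,\dots,k$, let $g^{(j)}$ agree with $g$ at the times $t\equiv-j\pmod k$ and vanish elsewhere. Both attacks are built from filters of the form $F_j(z)=1-z^jR_j(z^k)$. The sequence

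$$f=\sum_{j=1}^k(F_j-1)g^{(j)} \tag{9}$$

is supported on the multiples of $k$. It gives $Ay=g+f=\sum_jF_jg^{(j)}$. Since $\sum_j\|g^{(j)}\|_2\le\sqrt k\|g\|_2$, we get

$$\|Py\|_2\le\sqrt k\,\|1/A\|_\infty\max_j\|PF_j\|_\infty\,\|g\|_2. \tag{10}$$

(a) Take $\pi\beta=1/(2k)$, so that $1/M\le2e^{-D/(4k)}$. Let $\ell\ge1$ be the integer with $e^{D/(8k)}\le2^\ell<2e^{D/(8k)}$. Fix $j$, and consider the nodes $\tau_p=j+pk$ for $0\le p<\ell$. The Lagrange weights for extrapolation from these nodes to zero are

$$c_p=\prod_{l\ne p}\frac{\tau_l}{\tau_l-\tau_p}.$$

Set $F_j(z)=1-\sum_pc_pz^{\tau_p}$. Sparse filters of this kind were used by Güntürk [14] for sigma-delta modulation.

Since $\tau_l\le(l+1)k$, we have $|c_p|\le\binom{\ell}{p+1}$, and hence $\|F_j\|_\infty\le2^\ell$. Also, $F_j(e^{i\omega})$ is the interpolation error at zero for the function $\tau\mapsto e^{i\omega\tau}$. The Hermite–Genocchi formula for this error gives

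$$|F_j(e^{i\omega})|\le\frac{|\omega|^\ell}{\ell!}\prod_p\tau_p\le(k|\omega|)^\ell .$$

Thus $|PF_j|\le2^{-\ell}$ for $|\omega|\le\pi\beta$, and $|PF_j|\le2^\ell/M$ elsewhere. Both bounds are at most $4e^{-D/(8k)}$, so (10) yields (7).

The polynomial $F_j-1$ is divisible by $z$, so $f_t$ depends only on $g_s$ for $s<t$. These values are obtained recursively from $g_s=(Ay)_s-f_s$. The attack therefore needs only past outputs.

(b) Take $\beta<1/k$ so close to $1/k$ that $2/M\le5e^{-DE(1/k)}$. Since $k\beta<1$, the function $\varphi\mapsto e^{-ij\varphi/k}$ on $[-\pi k\beta,\pi k\beta]$ has a continuous, $2\pi$-periodic, conjugate-symmetric extension of modulus at most one. A Fejér mean of sufficiently high order is a real Laurent polynomial $R_j(e^{i\varphi})$, of modulus at most one, which is uniformly within $1/M$ of this extension. Then $|F_j|\le1/M$ for $|\omega|\le\pi\beta$, and $|F_j|\le2$ everywhere on the circle. Hence $\|PF_j\|_\infty\le2/M$.

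Choose $L$ so that every $z^LF_j$ is a polynomial. Let $\tilde g$ be $g$ with its first $L$ entries set to zero, extended by zero to $\mathbb Z$. In place of (9), use the restriction to $\{1,\dots,N\}$ of

$$f=(\tilde g-g)+\sum_j(F_j-1)\tilde g^{(j)}.$$

It has at most $L+N/k$ nonzero entries and norm at most $(1+\sqrt k)\|g\|_2$. Each $F_j\tilde g^{(j)}$ vanishes for $t\le0$, so filtering it from rest agrees with convolution on $\mathbb Z$. The bound (10) therefore still holds, and it gives (8). □

### 3.2 | Consequences for all estimators

*Proof of the lower bound in Theorem 1.* Take $k=\lfloor1/\varepsilon\rfloor+1$, so that $\varepsilon/(1+\varepsilon)\le1/k<\varepsilon$. Apply Theorem 2(b) to the pure delay $\theta^0$ with $w=0$. Then $\|g\|_2\le\sqrt N$, and $\|f\|_0\le\varepsilon N$ for large $N$.

Let $\theta^1$ be built from $P$ as in Example 1, and put $\eta=\theta^1-\theta^0$. We have

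$$\|\eta\|_2=\tfrac12\|P\|_2\ge\frac1{2\sqrt{n_a}},\qquad X^\top\eta=\tfrac12zPy .$$

The same data are generated by $\theta^0$ with disturbance $f$ and by $\theta^1$ with disturbance $f-X^\top\eta$. Under (4), the first explanation forces $\hat\theta=\theta^0$. The second then gives $\|\eta\|_2\le\gamma\|X^\top\eta\|_2/\sqrt N$. Hence

$$\gamma\ge\frac{\sqrt{N/n_a}}{\|Py\|_2}. \tag{11}$$

Insert (8) and use $k\le3/(2\varepsilon)$. □

For example, take $n_a=101$ and $k=10$. On a long record with slightly more than 10% outliers, a dense noise of root mean square $1.2\times10^{-6}$ suffices to make static gains $1$ and $2$ indistinguishable. This holds for every input of unit power.

The preview attack has to know the input in advance. The next result shows that hiding the input, or choosing it adaptively, does not remove the exponential loss.

**Corollary 1.** *Let $0<\varepsilon<1/2$ and $k=\lceil1/\varepsilon\rceil$. Allow each $u_t$ to be any function, possibly randomized, of $y_1,\dots,y_t$.*

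*(a) For every $N$, every such experiment with $\|u\|_2^2\le N$ and every estimator have gain at least*
$$\tfrac15\sqrt{\varepsilon/n_a}\;e^{\varepsilon(n_a-1)/12}.$$

*(b) Let the dense noise $w_t$ be independent $\mathcal N(0,\sigma^2)$ variables, and suppose $\mathbb E\|u\|_2^2\le N$. There are two systems in $\Theta_2$, with static gains $1$ and $2$, and a causal attack at the multiples of $k$, such that distinguishing the systems with both error probabilities at most $1/4$ requires*

$$N\ge\frac{e^{(n_a-1)/(4k)}}{4k(1+\sigma^{-2})}.$$

*This holds even if the attack sequence is disclosed.*

*Proof.* (a) Repeat the proof of (11) with the causal attack and (7), using again $k\le3/(2\varepsilon)$. The two explanations have the same outputs, so the experiment produces the same inputs under both.

(b) Take $\theta^0$ and $\theta^1$ as in (a). Under both systems, compute $f_t$ from past outputs by the rule of Theorem 2(a) for $\theta^0$. Then $f$ is the same function of the data in both cases, and disclosing it adds no information.

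Given the past, $y_t$ is Gaussian with variance $\sigma^2$ under both systems, and the two means differ by $x_t^\top\eta$. Since $w_t$ is independent of earlier inputs, $\mathbb E\|g\|_2^2\le N(1+\sigma^2)$. By the chain rule and (7), the Kullback–Leibler divergence between the two laws of the data is

$$\frac{\mathbb E_{\theta^0}\|X^\top\eta\|_2^2}{2\sigma^2}\le2k(1+\sigma^{-2})Ne^{-(n_a-1)/(4k)}.$$

By Pinsker's inequality, a test with the stated errors requires this divergence to be at least $1/2$. □

## 4 | IDENTIFICATION WITH A WHITE INPUT

### 4.1 | Separation of models under arbitrary attacks

We now show that no attack does much more harm than the one in Theorem 2(b). The following result allows a competing model to discard a fraction $\rho$ of the data, which may be much larger than $\varepsilon$. This freedom will be needed for the algorithm.

**Theorem 3.** *Let $0<\varepsilon<1/2$, $0\le\rho<1$, $0<\delta\le1$ and $N\ge3$ satisfy*

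$$\beta:=\frac{(1+\delta)\varepsilon}{1-\rho}<1,\qquad \delta\varepsilon N\ge16\,n\log N. \tag{12}$$

*Let $u$ be a standard Gaussian vector. With probability at least $1-2e^{-\delta\varepsilon N/2}$, we have $\|u\|_2\le2\sqrt N$ and, simultaneously for all $y\in\mathbb R^N$, $\theta\in\Theta_K$ and $\theta'\in\mathcal B$,*

$$\|\theta'-\theta\|_2\le nK^4\varepsilon^{-40/\delta}e^{nE(\beta)}\big[d_\varepsilon(\phi(\theta))+d_\rho(\phi(\theta'))\big]. \tag{13}$$

The proof uses two published results.

*Sharp Remez inequality* (Tikhonov and Yuditskii [15]). Suppose a polynomial of degree at most $n$ has modulus at most one on the unit circle, outside a set of normalized measure at most $\beta$. Then its modulus on the whole circle is at most $T_n(1/\cos(\pi\beta/2))=\cosh(nE(\beta))$.

*Restricted invertibility* (Spielman and Srivastava [16]). Let $H$ be a nonzero real $N\times N$ matrix and let $0<\kappa<1$. There is a set $I$ of at least $\lfloor\kappa^2\|H\|_F^2/\|H\|^2\rfloor$ indices such that

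$$\|H\lambda\|_2^2\ge(1-\kappa)^2N^{-1}\|H\|_F^2\,\|\lambda\|_2^2$$

for all $\lambda$ supported on $I$. Here $\|H\|_F$ is the Frobenius norm and $\|H\|$ is the operator norm.

We also need a family of test vectors that annihilate the attacks. Put

$$r=\lfloor\varepsilon N\rfloor,\qquad q=\lceil\delta\varepsilon N/2\rceil .$$

For a polynomial $R$, let $C_R$ be the $N\times N$ circulant matrix obtained by replacing $z$ with the cyclic delay. Given $\theta,\theta'\in\mathbb R^n$, put $Q=A'B-AB'$. Given index sets $S$ and $I$ with $|S|=r$ and $|I|=r+n+q$, define

$$V=\{\nu\in\mathbb R^N:\ \nu_1=\dots=\nu_n=0,\ \ C_{A'}^\top\nu=0\text{ on }S,\ \ C_A^\top\nu=0\text{ off }I\},\qquad U=C_Q^\top V. \tag{14}$$

The space $V$ is defined by $N-q$ linear equations, so $\dim V\ge q$. Let $\pi_U$ be the orthogonal projector onto $U$.

**Lemma 1.** *Under (12), the following holds with probability at least $1-2e^{-\delta\varepsilon N/2}$. We have $\|u\|_2\le2\sqrt N$, and $\|\pi_Uu\|_2\ge\varepsilon^{33/\delta}\sqrt N$ for every choice of $\theta,\theta',S,I$ with $\dim U\ge q$.*

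*Proof.* See Appendix A. □

*Proof of Theorem 3.* Fix $u$ as in Lemma 1. We may assume $\theta'\ne\theta$, so that $Q\ne0$ by (3). Write

$$\phi(\theta)=f+w,\qquad\phi(\theta')=f'+w'.$$

Here $f$ is supported on a set $S$ of size $r$, $f'$ is supported on a set $S'$ of size at most $\rho N$, and

$$\|w\|_2=\sqrt N\,d_\varepsilon(\phi(\theta)),\qquad \|w'\|_2=\sqrt N\,d_\rho(\phi(\theta')).$$

*Step 1: frequencies at which the models differ.* Put $\tau=\|Q\|_\infty e^{-nE(\beta)}$. The subset of the unit circle where $|Q|\ge\tau$ has normalized measure at least $\beta$. Otherwise the Remez inequality would give $\|Q\|_\infty\le\tau\cosh(nE(\beta))<\|Q\|_\infty$.

This subset is a union of at most $n$ arcs, because $|Q|^2-\tau^2$ is a trigonometric polynomial of degree less than $n$. The set $\Omega$ of $N$-th roots of unity that it contains therefore has $|\Omega|\ge\beta N-n$.

Let $\Pi$ be the orthogonal projector onto the Fourier vectors with frequencies in $\Omega$. It is real because $\Omega$ is invariant under conjugation. It commutes with all circulant matrices, and its diagonal entries equal $|\Omega|/N$.

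*Step 2: sampling times outside $S'$.* Let $H$ be $\Pi$ with the columns in $S'$ set to zero. By (12), $n\le\delta\varepsilon N/16$. Hence $\|H\|\le1$ and

$$\|H\|_F^2\ge(\beta N-n)(1-\rho)\ge\big(1+\tfrac{15}{16}\delta\big)\varepsilon N .$$

Apply restricted invertibility with $\kappa=1-\delta/16$. The resulting set avoids $S'$, where the columns of $H$ vanish. Its size is at least

$$\big(1-\tfrac\delta8\big)\big(1+\tfrac{15}{16}\delta\big)\varepsilon N-1\ \ge\ \big(1+\tfrac{10}{16}\delta\big)\varepsilon N\ \ge\ r+n+q .$$

Keep a subset $I$ of size exactly $r+n+q$. Then $I\cap S'=\emptyset$, and

$$\|\Pi\lambda\|_2\ge\frac{\delta\sqrt\varepsilon}{16}\|\lambda\|_2\qquad\text{for all }\lambda\text{ supported on }I.$$

Define $V$ and $U$ by (14). For $\nu\in V$ put $\lambda=C_A^\top\nu$. By (2) and the definition of $\Omega$,

$$\|\nu\|_2\le K\|\lambda\|_2,\qquad \|C_Q^\top\nu\|_2\ge\tau\|\Pi\nu\|_2\ge\frac\tau K\|\Pi\lambda\|_2\ge\frac{\tau\delta\sqrt\varepsilon}{16K}\|\lambda\|_2 . \tag{15}$$

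In particular, $C_Q^\top$ is injective on $V$, so $\dim U\ge q$.

*Step 3: elimination of the output and of the attacks.* Eliminating $y$ from the two expressions for the prediction errors gives

$$Qu=A(f'+w')-A'(f+w).$$

Replacing these filters by circulant matrices changes only the first $n$ coordinates, where every $\nu\in V$ vanishes. Moreover, $C_{A'}^\top\nu$ is orthogonal to $f$, and $\lambda$ is orthogonal to $f'$. Therefore

$$\langle C_Q^\top\nu,u\rangle=\langle\lambda,w'\rangle-\langle C_{A'}^\top\nu,w\rangle\le nK^2\|\lambda\|_2\big(\|w\|_2+\|w'\|_2\big).$$

Here we used $\|\nu\|_2\le K\|\lambda\|_2$ and $\|A'\|_\infty\le nK$.

Choose $\nu\in V$ with $C_Q^\top\nu=\pi_Uu$. The left side is then $\|\pi_Uu\|_2^2$, and (15) gives

$$\tau\,\|\pi_Uu\|_2\le\frac{16\,nK^3}{\delta\sqrt\varepsilon}\big(\|w\|_2+\|w'\|_2\big).$$

By (3), $\tau\ge K^{-1}e^{-nE(\beta)}\|\theta'-\theta\|_2$. Since $\varepsilon<1/2$ and $1/\delta\le2^{1/\delta}$, we also have $16/(\delta\sqrt\varepsilon)\le\varepsilon^{-6/\delta}$. Lemma 1 now yields (13). □

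*Proof of the upper bound in Theorem 1.* Take $\rho=\varepsilon$ and $N$ satisfying (12), and fix an input $u$ for which the conclusions of Theorem 3 hold. Let $\hat\theta$ minimize $d_\varepsilon(\phi(\theta))$ over $\mathcal B$. This is the least trimmed squares estimator [17]. Then $d_\varepsilon(\phi(\hat\theta))\le d_\varepsilon(v)$, so the bracket in (13) is at most $2d_\varepsilon(v)$. Using the input $u/2$ meets the power constraint and costs another factor of two. □

**Remark 1.** By comparison of the $\ell_1$ and $\ell_2$ norms, a global minimizer over $\mathcal B$ of the $k$-smallest cost in [1, Eq. (34)] obeys the same bound with an extra factor $\sqrt N$.

**Remark 2.** Theorem 3 also applies to switched ARX systems. Suppose a mode in $\Theta_K$ is active at least $(1-\varepsilon)N$ times. Then (13), with $\rho=\varepsilon$, shows that this mode is the unique minimizer of $\|\phi(\theta)\|_0$ over $\mathcal B$. This holds whatever the other modes and the switching signal are. Unlike [1, Theorem 5], it needs no genericity assumption on the observed regressors.

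### 4.2 | Computational aspects

Minimizing the trimmed cost is a nonconvex problem. By Theorem 3, it is enough to find a model that fits a fixed fraction $1-\rho$ of the data. Random subsampling, in the tradition of [17,18], finds one.

---

**Algorithm 1** Subsampled minimax fits

1. **Inputs:** the data, $\varepsilon<\rho<1$, and a failure probability $p$. Set $m=\lceil2(n+1)/(\rho-\varepsilon)\rceil$.
2. **Repeat** $\lceil4(1-\varepsilon)^{-m}\log(1/p)\rceil$ times:
   - Draw $m$ times independently and uniformly from $\{1,\dots,N\}$.
   - Find the lexicographically smallest $(h,\theta)\in[0,\infty)\times\mathcal B$ with $|y_t-x_t^\top\theta|\le h$ at all sampled times.
3. **Return** the candidate $\theta$ with the smallest $d_\rho(\phi(\theta))$.

---

**Theorem 4.** *Under the assumptions of Theorem 3 with $\rho>\varepsilon$, fix an input for which (13) holds. For every $\theta^\circ\in\Theta_K$ and every $v$, the output of Algorithm 1 satisfies, with probability at least $1-p$,*

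$$\|\hat\theta-\theta^\circ\|_2\le(1+\sqrt{8m})\,nK^4\varepsilon^{-40/\delta}e^{nE(\beta)}\,d_\varepsilon(v).$$

*Proof.* Write $v=f+w$ with $\|f\|_0\le\varepsilon N$ and $\|w\|_2=\sqrt N\,d_\varepsilon(v)$. Call a time $t$ clean if $f_t=0$. A sample is entirely clean with probability at least $(1-\varepsilon)^m$. Condition on this event, and let $(h,\theta)$ be the resulting solution.

We use the standard sampling argument for linear programs [19]. Consider $m+1$ independent clean times. By Helly's theorem in $\mathbb R^{n+1}$, their lexicographic optimum is already the optimum for some $n+1$ of them. A time that violates the optimum for the other $m$ must be among these $n+1$. By exchangeability, the expected fraction of clean times with $|y_t-x_t^\top\theta|>h$ is at most $(n+1)/(m+1)$. This fraction therefore exceeds $\rho-\varepsilon$ with probability at most $1/2$.

Since $\theta^\circ\in\mathcal B$, $h^2$ is at most the sum of $w_t^2$ over the sample. That sum has expectation at most $2m\,d_\varepsilon(v)^2$. Hence $h>\sqrt{8m}\,d_\varepsilon(v)$ with probability at most $1/4$.

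Thus each repetition, with probability at least $(1-\varepsilon)^m/4$, produces a candidate with

$$d_\rho(\phi(\theta))\le h\le\sqrt{8m}\,d_\varepsilon(v).$$

With probability at least $1-p$ some repetition does so, and the returned candidate then satisfies the same bound. Apply (13). □

**Corollary 2 (Threshold for polynomial gain).** *Fix $K$, suppose $n_b=O(n_a)$, and let $\varepsilon=\varepsilon(n)\in(0,1/2)$.*

*(a) If $\varepsilon n/\log n$ is unbounded, then no experiment and estimator have gain bounded by a polynomial in $n$. This covers every record length, in open or closed loop.*

*(b) If $\varepsilon=O(\log n/n)$, then a white input of length $O(n^2)$ achieves gain $n^{O(1)}$. For each system and disturbance, Algorithm 1 attains such a bound with probability at least $1-p$ by solving $n^{O(1)}\lceil\log(1/p)\rceil$ linear programs with $O(n)$ variables and constraints.*

*Proof.* Statement (a) follows from Corollary 1(a). For (b), $d_\varepsilon$ is nonincreasing in $\varepsilon$, so we may take $\varepsilon=c\log n/n$ for a constant $c$. Choose $\rho=1/2$ and $\delta=1$. For large $n$, (12) holds with $N=O(n^2)$ and $\beta=4\varepsilon$, and $m=O(n)$. The quantities $e^{nE(\beta)}$, $\varepsilon^{-40}$ and $(1-\varepsilon)^{-m}$ are then polynomial in $n$. Apply Theorems 3 and 4, with the input scaled by $1/2$ as before. □

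## 5 | CONCLUSION

**Summary of this paper.** We have studied how far input design can secure resilient ARX identification when the outliers feed back into the regressors. Exact recovery from noise-free data is possible up to the limit of one half. With dense noise, the governing quantity is the product $\varepsilon n$, which is the average number of outliers within the memory of the model. The optimal gain is exponential in this product. Whenever polynomial gain is possible, it can also be attained with polynomially many linear programs.

**Discussion.** No input can keep the regression matrix of a high-order ARX model well conditioned against a fixed fraction of arbitrary outliers. A guarantee with polynomial gain at such a fraction must restrict the attack. A bound on its energy is not enough: the preview attack has energy at most $O(1/\varepsilon)$ times that of the excitation.

Three questions remain open. For fixed $\varepsilon$, the two exponents in (5) agree only to first order in $\varepsilon$. The lower bound involves $n_a$ and the upper bound involves $n_a+n_b$, so the constant $\pi/2$ is established only for $n_b=o(n_a)$. Finally, our causal attack has a smaller exponent and uses large amplitudes. We have not determined the optimal exponent against causal attacks, with or without an amplitude limit.

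## APPENDIX

### A PROOF OF LEMMA 1

The space $U$ may depend discontinuously on $(\theta,\theta')$, so a net in parameter space cannot be used. We count the possible projectors directly.

*Rational form of the projectors.* Let $Y$ be a positive semidefinite $N\times N$ matrix of rank $j$, and write $\det(\zeta\,\mathrm{Id}-Y)=\zeta^{N-j}\chi(\zeta)$. Then $\chi(0)\ne0$, and $\chi(Y)/\chi(0)$ is the orthogonal projector onto $\ker Y$. For fixed $j$, the number $\chi(0)$ and the entries of $\chi(Y)$ are fixed polynomials of degree at most $N$ in the entries of $Y$.

Fix $S$ and $I$. By (14), $V=\ker G$ for a matrix $G$ that is affine in $(\theta,\theta')\in\mathbb R^{2n}$. Hence $U$ is the range of $R=C_Q^\top\chi(G^\top G)$, whose entries have degree at most $2N+2$. Apply the same formula to $RR^\top$. For each of the at most $(N+1)^2$ possible pairs of ranks, we obtain

$$\pi_U=W/c,\qquad c\ne0,$$

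where $c$ and the entries of $W$ are polynomials of degree at most $8N^2$ in $(\theta,\theta')$.

*Covering.* Put $s=\varepsilon^{30/\delta}$ and $\mu=s/(4N^2)$. Consider the polynomial $c$ together with the polynomials $W_{il}-j\mu c$, for all entries $(i,l)$ and all integers $|j|\le1/\mu$. There are at least $2n$ and at most $10N^4/s$ of them. The entries of a projector lie in $[-1,1]$. Therefore, if two parameter values have the same ranks and give the same signs to all these polynomials, their projectors differ by at most $\mu$ entrywise, and by at most $N\mu$ in operator norm.

We use Warren's theorem [20] in the form given in [21]: $J$ polynomials of degree at most $\Delta$ in $d\le J$ real variables have at most $(8e\Delta J/d)^d$ sign patterns, zero signs included.

By (12), $N\ge96$ and $q\ge8n\log N$. For fixed $S$ and $I$, the number of classes of ranks and signs is therefore at most

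$$(N+1)^2(300N^6/s)^{2n}\le(N^9/s)^{2n}\le e^{3q}s^{-q/4}.$$

Since $|S|\le\varepsilon N$ and $|I|\le2\varepsilon N$, the number of pairs $(S,I)$ is at most

$$(e/\varepsilon)^{3\varepsilon N}\le(e/\varepsilon)^{6q/\delta}.$$

Choose one representative from each class with $\dim U\ge q$. These choices do not depend on $u$.

*Union bound.* For a fixed subspace $U$ of dimension at least $q$, the lower tail bound for the chi-squared distribution gives

$$\mathbb P\big(\|\pi_Uu\|_2\le s\sqrt q\big)\le(s\sqrt e)^q .$$

The probability that this happens for some representative is at most

$$\big[(e/\varepsilon)^{6/\delta}\,e^{7/2}\,s^{3/4}\big]^q\le e^{-q},$$

where we used $e\le\varepsilon^{-3/2}$. Also, $\mathbb P(\|u\|_2>2\sqrt N)\le e^{-N/2}$. These two probabilities sum to at most $2e^{-\delta\varepsilon N/2}$.

Outside both events, every $U$ in the family with $\dim U\ge q$ satisfies

$$\|\pi_Uu\|_2\ge s\sqrt q-2N^{3/2}\mu\ge\tfrac12s\sqrt q\ge s\sqrt{\delta\varepsilon N/8}\ge\varepsilon^{33/\delta}\sqrt N. \qquad\square$$
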